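\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sc}{\mathbb{S}}
\newcommand{\Es}{\mathbb{E}_{\subset}}
\newcommand{\Ed}{\mathbb{E}_{\cap}}
\newcommand{\Eu}{\mathbb{E}_{\cup}}
\newcommand{\It}{\mathbb{I}_{3}}
\newcommand{\SD}{\mathrm{SD}}
\DeclareMathOperator{\sd}{sd}

\title{The Complexity of the Scaling Dimension\\ for Every Finite Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The scaling dimension of a formal context is the least number of
  columns of a data table from which its concepts can be derived with
  prescribed scales. We classify the complexity of computing it for
  every fixed finite scale, standard or not. The problem is
  NP-complete unless the scale is a semiproduct of factors from one of
  three short lists. In the remaining cases it reduces to Exact
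  Matching and is therefore solvable in randomized polynomial time.
  For one scale with six attributes it is equivalent to Exact
  Matching. The hardness proof decomposes an arbitrary scale into a
  forest of small parts and assembles these along locally chordal
  graphs. As an application we classify the complexity of embedding
  concept lattices into powers of a fixed finite lattice.
\end{abstract}
\begin{keywords}
  Formal~Concept~Analysis, Conceptual~Scaling, Scaling~Dimension,
  Complexity~Dichotomy, Exact~Matching, Feature~Compression
\end{keywords}

\section{Introduction}

Conceptual scaling~\cite{GW} turns a data table into a formal context
by interpreting each column through a \emph{scale}. Any formal context
may serve as a scale, and analysts design their own to express
taxonomies, graded judgements or logical constraints. Ganter, Hanika
and Hirth~\cite{GHH} reversed this process. Their \emph{scaling
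dimension} is the least number of columns from which a given system of
extents can be derived. They characterized it for ordinal and
interordinal scaling and raised the question of its complexity.

Hirth, Horn, Stumme and Hanika~\cite[Theorem~4.1]{HHSH} then proved
NP-completeness when the scale is part of the input. Their reduction
asks for a single column and lets the scale grow, so it says nothing
about a fixed scale. For fixed scales, the closest results we know
concern chains. Embedding into products of short chains amounts to
partitioning an ordered set into short chains~\cite{Trotter}, which is
NP-complete for parts of size three or more~\cite{Lonc}.

We settle the question for \emph{every} finite scale
(Theorem~\ref{thm:main}). The problem is NP-complete, except for
certain semiproducts of six scales with at most three values each. For
these it reduces to Exact Matching. The criterion does not factor: two
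tractable scales can have an intractable semiproduct.

The model for our theorem is that of Kirkpatrick and Hell~\cite{KH},
by which partitioning a graph into copies of a fixed graph is
NP-complete as soon as the latter has a component with three or more
vertices. Scales pose two difficulties that graphs do not. Gluing
copies of a scale creates new logical consequences, and with them
unintended copies. Moreover, if some attributes determine others,
gluing may force distinct attributes to coincide. Where inclusions
between attributes and their complements carry the hardness, we adapt
the gadgets of~\cite{KH}. For the other scales we introduce
\emph{rigid sets} and combine them with Holyer's method of identifying
patches~\cite{Holyer}, carried out in graphs obtained from Otto's
highly acyclic groups~\cite{Otto12,Otto}.

\section{Formal contexts derived from one scale}

All contexts are finite and have at least one object. We use the
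terminology of~\cite{GW}, and \emph{irreducible} always means
meet-irreducible.

\subsection{Scale measures and coverings}

Let $\K$ be a context with object set $G$ and let $\Sc$ be a scale. A
column of a complete data table is a map $\sigma$, not necessarily
surjective, from $G$ to the objects of $\Sc$. The extents derived from
the table by plain scaling are the intersections of preimages of
extents of $\Sc$ under its columns. The map $\sigma$ is an
$\Sc$-\textbf{measure} of $\K$ if all its preimages of extents are
extents of $\K$. It \textbf{covers} the preimages of the irreducible
extents of $\Sc$.

\begin{definition}[Scaling Dimension~\cite{GHH}]
  The \textbf{scaling dimension} $\sd_{\Sc}(\K)$ is the least number
  of columns of a complete data table that yields exactly the extents
  of $\K$ when every column is scaled by $\Sc$. The problem $\SD(\Sc)$
  asks, given $\K$ and $d$, whether $\sd_{\Sc}(\K)$ exists and is at
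  most $d$.
\end{definition}

A family of extents generates all extents under intersection iff it
contains the irreducible ones. As in~\cite{GHH}, this gives the
following description.

\begin{lemma}\label{lem:cover}
  We have $\sd_{\Sc}(\K)\le d$ iff the irreducible extents of $\K$ can
  be covered by at most $d$ $\Sc$-measures.
\end{lemma}

One measure per attribute of $\K$ suffices if any number does. Hence
$\SD(\Sc)$ is in NP.

\subsection{Tame scales}

The \textbf{reduced form} of $\Sc$ is its set of $0/1$ rows, with one
column for each nonempty irreducible extent. These columns are from
now on the \emph{attributes} of $\Sc$, and $m$ is their number.
Semiproducts of scales correspond to Cartesian products of sets of
rows. We need six small scales:
\[
\begin{array}{lll}
\mathbb{A}=\{0,1\}, & \mathbb{D}=\{01,10\}, & \It=\{1100,0110,0011\},\\[2pt]
\Es=\{00,01,11\},\quad & \Ed=\{00,01,10\},\quad & \Eu=\{01,10,11\}.
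\end{array}
\]
The first line shows a lone attribute, the dichotomic scale and the
interordinal scale with three values. The second shows two attributes
that are nested, disjoint or exhaustive.

\begin{definition}[Tame Scale]
  A scale is \textbf{tame} if its reduced form is, up to the order of
  the columns, a product of any number of factors that all come from
  the same one of the following lists:
  \[
  \textup{(a)}\ \ \mathbb{A},\mathbb{D},\Es,\Ed,\Eu\qquad
  \textup{(b)}\ \ \mathbb{A},\mathbb{D},\It,\Ed\qquad
  \textup{(c)}\ \ \mathbb{A},\mathbb{D},\It,\Eu .
  \]
\end{definition}

\subsection{Tables and tight instances}

In the proofs, a \textbf{table} $Q$ consists of finitely many
variables, each with its own finite set of values, and a set of rows
in which every value occurs. Its projection to a set $X$ of variables
is $Q[X]$. A \textbf{pattern} assigns values to some variables. It is
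\textbf{forbidden} if no row contains it. Two variables are
\textbf{dependent} if they carry a forbidden pattern. For values
$a,a'$ of different variables we write $a\to a'$ if every row
containing $a$ contains $a'$. Our tables will have the following
property, which makes $\to$ a strict order.
\begin{quote}
  $(*)$ Every variable has at least two values. Two dependent
  variables are both two-valued and carry exactly one forbidden
  pattern.
\end{quote}
To \textbf{glue} tables that share variables means to take all
assignments that restrict to a row of each. The gluing is
\textbf{acyclic} if the incidence graph of variables and tables has no
cycle.

\begin{lemma}\label{lem:glue}
  An acyclic gluing of tables with $(*)$ satisfies $(*)$, and every
  row of a constituent extends to it. If $a\to a'$ holds in the
  gluing, then the path between the two variables carries a chain
  $a=a_0\to\dots\to a_j=a'$, each step of which holds in one
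  constituent.
\end{lemma}
\begin{proof}
  Rows extend one constituent at a time, since every value occurs. Let
  $\{a,c\}$ be forbidden and follow the path from $a_0=a$ towards $c$.
  If some $a_i$ were compatible with all values of the next variable,
  then $a$ would be compatible with $c$. So by $(*)$ both variables
  are two-valued and $a_i$ forces a value $a_{i+1}$. Only one value of
  the first variable forces a value of the second. Hence the forbidden
  pattern is unique. \qed
\end{proof}

Combine complementary attributes of $\Sc$ into one two-valued
variable, called \textbf{double}. Every other attribute gives a
\textbf{single} variable. The attributes are thus values of variables.
The \textbf{weight} of a set of variables is its number of attributes.
We obtain a table $R$ on a set $V$ of $k$ variables. It satisfies
$(*)$, because its columns are nonconstant, distinct and not
complementary. Let $\Gamma$ be the graph of dependent pairs on $V$. A
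component of $\Gamma$ is \textbf{exceptional} if it consists of two
double variables. The projection to such a component is $\It$.

Conversely, let $Q$ be a table with $(*)$ whose variables are
two-valued, with one or both values of each declared to be attributes.
Its rows are the objects of a context $\K(Q)$. If $\emptyset$ is an
irreducible extent of $\Sc$, we tacitly add it to $\K(Q)$. Every
measure then covers it, and we do not count it as an attribute.

A \textbf{copy} of $\Sc$ is an injective map from the attributes of
$\Sc$ to those of $Q$ under which every row of $Q$ pulls back to a row
of $\Sc$. The instance $(\K(Q),d)$ is \textbf{tight} if $Q$ has $md$
attributes and their extents are distinct and irreducible. A table is
\textbf{loose} if for every variable there are two rows that differ
only there.

\begin{lemma}\label{lem:tight}
  \begin{enumerate}
  \item[\textup{i)}] A tight instance is positive iff its attributes
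    can be partitioned into $d$ copies of $\Sc$.
  \item[\textup{ii)}] Given such a partition, call a double variable
    of $Q$ \textbf{broken} if its attributes are images of single
    variables. If $Q$ has $k'$ variables, then $kd-k'$ are broken. In
    particular, if $k'=kd$, the copies are injective on variables,
    preserve weights and partition the variables.
  \item[\textup{iii)}] If $Q$ is loose, its attribute extents are
    distinct and irreducible.
  \end{enumerate}
\end{lemma}
\begin{proof}
  A copy defines a measure, and a measure covers at most $m$ nonempty
  extents. So i) follows from Lemma~\ref{lem:cover}. A copy sends
  complementary attributes to complementary attributes. Thus the $kd$
  variables of the copies are mapped to variables of $Q$, hitting the
  broken ones twice and the others once. This is ii). For iii), take
  two rows that differ only in the variable of an attribute $\alpha$.
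  Every other attribute whose extent contains that of $\alpha$ holds
  in both rows, while $\alpha$ holds in only one. \qed
\end{proof}

\section{Complexity}

\emph{Exact Matching}~\cite{PY} asks whether a graph with red and blue
edges has a perfect matching with a prescribed number of red edges. It
lies in RP~\cite{MVV}. Asking for a perfect matching of prescribed
total weight, with polynomially bounded integer weights, reduces to
it, see~\cite[Section~1.1]{ElM}.

\begin{theorem}[Dichotomy for the Scaling Dimension]\label{thm:main}
  Let $\Sc$ be any finite scale. If $\Sc$ is tame, then $\SD(\Sc)$
  reduces in polynomial time to Exact Matching and lies in RP. If
  $\Sc$ is not tame, then $\SD(\Sc)$ is NP-complete. For the tame
  scale $\Es\times\Ed\times\Eu$ the problem is polynomial-time
  equivalent to Exact Matching.
\end{theorem}
\begin{proof}
  We assemble the results of this section. Tame scales are treated in
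  Propositions~\ref{prop:tame} and~\ref{prop:em}. Suppose that $\Sc$
  is not tame. If $R$ is not loose, Lemma~\ref{lem:rigid} and
  Proposition~\ref{prop:rigid} apply. So let $R$ be loose. If $\Gamma$
  has a non-exceptional component of weight at least three,
  Proposition~\ref{prop:large} applies.

  Otherwise each component is one variable, two single variables or
  two double variables. If $R$ is not the product of its projections
  to the components, Lemma~\ref{lem:rigid} and
  Proposition~\ref{prop:rigid} apply again. If it is, then $\Sc$ is a
  product of the six small scales that fits none of the three lists.
  This is Proposition~\ref{prop:mixed}. \qed
\end{proof}

All NP-hardness proofs start from \emph{three-dimensional matching}.
Given are disjoint sets $\Omega_1,\Omega_2,\Omega_3$ of size $n$ and a
set $T\subseteq\Omega_1\times\Omega_2\times\Omega_3$. A
\emph{solution} consists of $n$ triples that cover all elements. The
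problem is NP-complete even if every element lies in at least one and
at most three triples~\cite{GJ}, as we assume. For $j>3$ we put
$\Omega_j:=\Omega_3$ and $t_j:=t_3$.

\subsection{Products of small scales}

\begin{proposition}\label{prop:tame}
  If $\Sc$ is tame, an instance of $\SD(\Sc)$ can be transformed in
  polynomial time into a disjunction of instances of Exact Matching.
\end{proposition}
\begin{proof}
  We may assume that $d$ is positive and at most the number of
  irreducible extents of $\K$. If $\emptyset$ is an extent of $\Sc$
  but not of $\K$, there is no measure at all. Otherwise every factor
  admits a constant measure. If $\emptyset$ is irreducible in $\Sc$,
  it is covered automatically. An $\Sc$-measure is a tuple of measures
  into the factors. So we must cover the irreducible extents with at
  most $dn_F$ measures into each small scale $F$, where $n_F$ is the
  multiplicity of $F$ in $\Sc$.

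  For list (a), call each irreducible extent an \emph{item}. A measure
  into a factor covers at most two items, and whether a given pair can
  be covered is read off its rows. One item $A$ can be covered by
  $\mathbb{D}$ iff $G\setminus A$ is an extent. It can always be
  covered by the other factors, with $A$, $\emptyset$ or $G$ as second
  extent.

  For list (b), two complementary irreducible extents $A,\bar A$
  together form one item. A measure into $\mathbb{D}$ or $\It$ that
  covers one of them covers both. Suppose that no measure covers both.
  If they are covered by $\Ed$-measures with extents $(A,B)$ and
  $(\bar A,B')$, then $B\cap B'=\emptyset$, and we can use
  $(A,\bar A)$ and $(B,B')$ instead. An $\Ed$-measure $(A,B)$ and an
  $\mathbb{A}$-measure $(\bar A)$ can be replaced by $(A,\bar A)$ and
  $(B)$. Thus every item may be assumed to be covered by one measure
  or by two $\mathbb{A}$-measures. Again a measure covers at most two
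  items. Here $\It$ can cover one or two items iff their complements
  are extents and, in the case of two, they are nested after suitable
  complementation. List (c) is treated in the same way, with
  $B\cup B'=G$.

  In all cases we must partition the items into permitted singletons
  and pairs. Each option has a cost vector in $\mathbb{N}^6$ that
  counts measures, and the total must respect a budget. Take two
  copies of the set of items. Put the pair options as edges on the
  first and a complete graph of cost zero on the second. Join the two
  copies of an item once for each singleton option. The perfect
  matchings realize exactly the total costs of the partitions.
  Parallel edges are removed by subdividing them twice. The possible
  totals have linearly bounded coordinates, so they can be encoded
  additively as polynomially bounded integers. We ask one exact weight
  question for each total within the budget. \qed
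\end{proof}

For the next two results, take a graph whose vertices are two-valued
variables, each with a \emph{default} value. Its \textbf{graph table}
has one row for every independent set of at most two vertices, in
which exactly these vertices deviate from the default. The table is
loose and satisfies $(*)$. Its dependent pairs are the edges. Give an
attribute the sign $+$ if it is a default value and $-$ otherwise. Two
attributes at the ends of an edge then form $\Eu$, $\Ed$ or $\Es$
according as their signs are $++$, $--$ or mixed.

\begin{proposition}\label{prop:em}
  Exact Matching reduces to $\SD(\Es\times\Ed\times\Eu)$.
\end{proposition}
\begin{proof}
  Let the graph have $2h$ vertices and $r$ red edges, and let
  $\rho\le\min(h,r)$ be the target. Regard the vertices as single
  variables of sign $-$. Subdivide every red edge by two single
  variables of sign $+$. Perfect matchings with $j$ red edges now
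  correspond to perfect matchings with $2j$, $h-j$ and $r-j$ edges of
  kind $\Es$, $\Ed$ and $\Eu$. Add isolated edges so that for $j=\rho$
  all three numbers equal some $d$. Now apply Lemma~\ref{lem:tight} to
  the graph table. \qed
\end{proof}

\begin{proposition}\label{prop:mixed}
  Let $\Sc$ be a product of small scales with a factor $\It$. If it
  also has a factor $\Es$, or both factors $\Ed$ and $\Eu$, then
  $\SD(\Sc)$ is NP-hard.
\end{proposition}
\begin{proof}
  For every triple $t$ take an edge between two double variables.
  Number its four attributes, with signs $+,-,+,-$. For $j\le4$ and
  $e\in\Omega_j$ take a single variable $(j,e)$. Join $(j,t_j)$ to the
  variable carrying the $j$th attribute of $t$. By hypothesis, the
  sign of $(j,e)$ can be chosen so that these two attributes form a
  factor of $\Sc$. A solution then partitions the attributes into $4n$
  such pairs and $|T|-n$ factors $\It$. Add isolated vertices and
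  edges, one for each factor that is still missing from $d:=|T|+4n$
  copies of $\Sc$. The graph table gives a tight instance.

  Conversely, consider a partition into $d$ copies. The isolated
  single variables use up all factors $\mathbb{A}$. A factor $\It$
  occupies an edge between double variables, so at most $n$ triples
  are not occupied in this way. Each $(j,e)$ must be paired with an
  attribute of one of these triples, which then contains $e$. Hence
  they form a solution. \qed
\end{proof}

\subsection{Large components}

The switches, the end block and the divisibility argument in the next
proof go back to Kirkpatrick and Hell~\cite{KH}. We must also deal
with transitivity of $\to$, with double variables, and with
constraints that link different components of $\Gamma$. An \emph{end
block} of a connected graph is a block containing at most one cut
vertex.

\begin{proposition}\label{prop:large}
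  If $R$ is loose and $\Gamma$ has a non-exceptional component of
  weight at least three, then $\SD(\Sc)$ is NP-hard.
\end{proposition}
\begin{proof}
  Let $s\ge3$ be the largest weight of a non-exceptional component.
  All components have weight less than $2s$. Call those of weight at
  least $s$ \emph{big}, and let $\mu$ be their number.

  \smallskip\noindent\emph{Choice of a variable.}
  Among the non-exceptional components of weight $s$ choose one, $C$,
  and an end block $B$ of it, such that $B$ has as few variables as
  possible. Call a variable \emph{extreme} if none of its values is
  the middle of a chain $a\to a'\to a''$. If $x$ is not extreme, a
  value of $x$ has both predecessors and successors, and the variables
  of the former are adjacent to those of the latter. So $x$ is not a
  cut vertex. A maximal chain through that value gives a clique with
  two extreme ends. It follows that $B$ contains an extreme variable
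  $v$ that is not a cut vertex. Let $w$ be its weight.

  If $s=4$ and $w=2$, then $C$ is a path or a triangle whose other two
  variables are single. There is then a second choice of $(B,v)$, and
  we take that one. Therefore
  \[q:=s/\gcd(s,w)\ge3 .\]
  Put $g:=w/\gcd(s,w)$, so that $gs=qw$.

  \smallskip\noindent\emph{The network.}
  A \emph{switch} of type $i\in V$ is the gluing of two copies of $R$
  that share all variables except $i$. The two copies of $i$ are its
  \emph{ends}, and the rest is its \emph{interior}. Since $R$ is
  loose, some \emph{neutral} assignment of the interior is compatible
  with all values of the ends. In particular the ends are independent.
  A \emph{wire} of type $i$ is a sequence of $\ell\ge3$ such switches,
  consecutive ones sharing an end. After omitting either of its two
  outer ends, a wire can be partitioned into $\ell$ copies of $\Sc$.
  Wires are attached by identifying the attributes of an outer end
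  with existing attributes. A single end may be identified with either
  attribute of a double variable. We distinguish two cases.

  \emph{Case 1: some component of weight $s$ has a single variable
  $u$.} For every triple $t$ take $g$ \emph{central} copies of $R$ and
  $q$ new variables of weight $w$, the \emph{ports}. Join the $gs$
  central attributes belonging to $C$ bijectively to the attributes of
  the ports, by wires of type $u$. Join the $j$th port by a wire of
  type $v$ to a \emph{terminal} variable $(j,t_j)$. For each of the
  remaining $g(m-s)$ positions $\alpha$, join that central attribute
  by a wire of type $u$ to a terminal $(\alpha,t_3)$. Terminals with
  the same name are identical.

  \emph{Case 2: all big components consist of double variables.} Now
  $g=1$ and $C$ has $q$ variables. For every triple $t$ take one
  central copy. Its variables in $C$ are the ports, joined to the
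  terminals $(j,t_j)$ as before. Call a component \emph{mixed} if it
  contains a single variable. Join every other central variable
  $\alpha$ to a terminal $(\alpha,t_3)$, by a wire of type $\alpha$ if
  its component is mixed and of type $v$ otherwise.

  In both cases the network has $md$ attributes, where $d$ is $gn$
  plus the number of switches. If it has $k'$ variables, then $kd-k'$
  does not depend on $\ell$, and it is zero in Case~2. We set
  $\ell:=2(kd-k')+3$.

  \smallskip\noindent\emph{The rows.}
  Switches and central copies are the \emph{gadgets}. Any one or two
  gadgets, together with the central copies they meet, form an acyclic
  gluing of bounded size. Extend each of its rows to the network,
  using the neutral interior in every other switch, a fixed row in
  every other central copy and fixed values on the remaining ends. Let
  $Q$ consist of all these rows. It has polynomial size. It is loose,
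  because each variable can be flipped within one of these gluings and
  the extension does not depend on the row. So the instance is tight.

  By Lemma~\ref{lem:glue}, $Q$ satisfies $(*)$, and dependent
  variables are joined by a chain whose steps hold in gadgets. No step
  leads from one end of a switch to the other. Hence dependent
  variables lie in the same component of $\Gamma^*$, the union of the
  graphs $\Gamma$ of all copies of $R$ in the network.

  Given a solution, use the central copies of its triples and let
  their wires take the ends facing the terminals. Let all other wires
  take their opposite ends. This partitions the attributes into $d$
  copies. For the rest of the proof suppose, conversely, that any such
  partition is given.

  \smallskip\noindent\emph{Counting pieces.}
  A \emph{piece} is the image of a big component under one of the
  copies. There are $\mu d$ pieces. Each has at least $s$ attributes
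  and lies in one component of $\Gamma^*$. In Case~1 the graph
  $\Gamma^*$ is the disjoint union of the following parts.
  \begin{itemize}
  \item For each switch, the components of $\Gamma$ not containing its
    type. They hold at most $\mu-1$ pieces.
  \item For each $e\in\Omega_3$, each index of a central copy and each
    component $C'\ne C$, a \emph{side part}. It consists of the central
    copies of $C'$ with that index in the triples containing $e$,
    together with what is attached to them in $\Gamma^*$. If it
    involves $a$ switches, its weight is $sa$ plus the weight of $C'$.
    So it holds at most $a+1$ pieces if $C'$ is big, and at most $a$
    otherwise.
  \item The remaining \emph{main part}. If it involves $a$ switches,
    its weight is $s(a+gn)$. So it holds at most $a+gn$ pieces.
  \end{itemize}
  These bounds add up to $\mu d$ and are therefore attained. Thus the
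  main part is partitioned into pieces of exactly $s$ attributes.

  In Case~2, first consider the side parts of the mixed components
  together with the mixed components in the interiors. They contain
  all single variables, and their weight is $d$ times the total weight
  of the mixed components. By Lemma~\ref{lem:tight}\,ii), the images
  of the mixed components lie in this set, so they fill it. On the
  rest the count is as above, except that a switch whose type lies in
  a mixed component holds up to $\mu$ pieces in its interior and none
  in a side part. The conclusion is the same.

  \smallskip\noindent\emph{Cutting the wires.}
  By the choice of $\ell$, every wire from a port to a terminal has a
  switch, neither first nor last, without a broken variable. Choose
  one. Let $z,z'$ be its ends and let $P$ be the copy of
  $C\setminus\{v\}$ in its interior. As $v$ is extreme, no chain
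  passes through $z$ or $z'$. So the variables of $P$ are dependent
  only on variables of $P\cup\{z,z'\}$, exactly as prescribed by
  $\Gamma$. We claim that $P\cup\{z\}$ or $P\cup\{z'\}$ is a piece.

  Every piece meeting $P$ contains an end, because $P$ has weight less
  than $s$. If one piece contains $P$, the claim follows by weight.
  Otherwise $P$ is divided between two pieces $A\ni z$ and $A'\ni z'$,
  and by weight both extend beyond the switch. If $B$ contains a cut
  vertex of $C$, we may assume by symmetry that it lies in $A$. In any
  case $A'\cap P$ is then a nonempty proper subset of
  $B\setminus\{v\}$, attached to the rest of $A'$ only through $z'$.
  The component of $\Gamma$ that is mapped to $A'$ therefore has a cut
  vertex, and an end block with at most $|A'\cap P|+1<|B|$ variables.
  It is non-exceptional and has weight $s$. This contradicts the
  choice of $B$ and proves the claim.

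  Call the wire \emph{on} if its piece contains the end facing the
  terminal. Remove these pieces. The rest of the main part falls into
  one region for each triple and one for each of its terminals, with
  no dependence between regions. Each region is a union of pieces, so
  its weight is divisible by $s$. If $j$ of its wires are on, this
  weight is congruent modulo $s$ to $wj$ for a triple and to $w(1-j)$
  for a terminal. Hence a triple has all or none of its $q$ wires on.
  For a terminal we get $j\equiv1\pmod q$ and $0\le j\le3\le q$, so
  $j=1$. The triples whose wires are on form a solution. \qed
\end{proof}

\subsection{Rigid sets}

For the remaining scales, switches are unavailable or $\Gamma$ carries
too little information. We look for a part of the scale that
unintended copies cannot pull apart.

We allow one change of variables. Suppose that all components of
$\Gamma$ have at most two variables and that the projection of $R$ to
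any two components is the product of their projections. Then each edge
may be \textbf{merged} into one three-valued variable. The merged
table has no dependent pair and satisfies $(*)$. For the rest of this
section, $R$ and $V$ refer to either the original or the merged table.

The \textbf{height} of a value of $R$ is the length of a longest
$\to$-chain ending in it. A \textbf{bag} is an isomorphic copy of a
projection of $R$, with every value labelled by its height in $R$. A
\textbf{forest} is an acyclic gluing of bags that agree on the heights
of shared values. By Lemma~\ref{lem:glue}, $\to$ strictly increases
heights in every forest.

\begin{definition}[Rigid Set]
  An \textbf{embedding} of $R[Y]$ in a forest is an injection of
  variables, with height-preserving bijections of their values, under
  which every row of the forest pulls back to a row of $R[Y]$. The set
  $Y\subseteq V$ is \textbf{rigid} if the image of every such
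  embedding lies in one bag.
\end{definition}

\begin{lemma}\label{lem:rigid}
  Suppose that the original table is not loose, or that all components
  of $\Gamma$ have at most two variables and the table is not the
  product of its projections to them. Then the original or the merged
  table has a rigid set with at least three variables.
\end{lemma}
\begin{proof}
  If a set $X$ of variables of a forest lies in no bag, we can
  \emph{split} the forest into two forests that share at most one
  variable $v$ and contain nonempty parts $X_1,X_2$ of
  $X\setminus\{v\}$.

  Suppose first that $R$ is not loose. Call a set \emph{functional} if
  one of its variables is a function of the others. Then $R$ has a
  functional set, and we let $Y$ be a smallest one. By $(*)$,
  functional sets of $R$ and of forests have at least three variables.
  Let $X$ be a smallest functional set of a forest, with $x$ a
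  function of $X\setminus\{x\}$. Assume that $X$ lies in no bag, and
  split.
  \begin{itemize}
  \item If $x=v$, then $x$ is a function of $X_1$ or of $X_2$.
    Otherwise we could combine two patterns that each allow both
    values of $x$.
  \item If, say, $x\in X_1$, and $v$ is absent or belongs to $X$, then
    $X\setminus X_2$ is functional.
  \item Let $x\in X_1$ and $v\notin X$. If some pattern on $X_2$
    allows both values of $v$, then $X_1$ is functional. If none does,
    both $X_1\cup\{v\}$ and $X_2\cup\{v\}$ are functional, and one of
    them is smaller than $X$ because $|X|\ge3$.
  \end{itemize}
  Each case contradicts minimality. So $X$ lies in a bag, and
  $|X|\ge|Y|$. The image of $Y$ under an embedding is thus a smallest
  functional set of the forest, and $Y$ is rigid.

  Now assume the second hypothesis. Heights are at most one. A
  variable in a dependent pair has one value of height one and one of
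  height zero. Call the latter \emph{active}, and call all other
  values \emph{inert}. Embeddings preserve this distinction. Inert
  values force nothing in a bag or a forest. Hence a forbidden pattern
  of inert values has at least three variables.

  Take a smallest such pattern in a forest. Assume that its set $X$ of
  variables lies in no bag, and split. If $v$ is absent or belongs to
  $X$, one side carries a smaller forbidden inert pattern. Otherwise
  the patterns on $X_1$ and $X_2$ allow disjoint nonempty sets of
  values of $v$. Neither allows all values, so $|X_1|,|X_2|\ge2$. One
  of them excludes an inert value of $v$, which again gives a smaller
  forbidden inert pattern. So $X$ lies in a bag. As before, if $R$ has
  a forbidden inert pattern, a smallest one lies on a rigid set. If
  $R$ has none, then no forest has one.

  If merging is possible, all values of the merged table are inert,
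  and we are done. Otherwise two components have a forbidden
  combination of states. A state of a component is specified either by
  one value or by the two inert values of an edge. The two states are
  not both of the first kind, as the components are not adjacent. It
  remains to treat the case that $R$ has no forbidden inert pattern,
  but a forbidden pattern $\{a,a',c\}$, where $a,a'$ are the inert
  values of an edge and $c$ is active.

  Embed these three variables in a forest. Chains have length at most
  one, so by Lemma~\ref{lem:glue} the variables of $a$ and $a'$ share
  a bag. Suppose that the variable of $c$ lies outside it. Since
  $\{a,a'\}$ is allowed, $c$ must force a value $c'$ of the variable
  through which it is connected to the bag. Then $c'$ is inert and
  $\{a,a',c'\}$ is forbidden, a contradiction. So the three variables
  form a rigid set. \qed
\end{proof}

From now on let $b\ge3$ be the largest size of a rigid set. The next
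lemma shows that all constraints of the scale follow from a forest of
constraints of that size.

\begin{lemma}[Decomposition]\label{lem:spread}
  The table $R$ embeds in a forest whose bags have at most $b$
  variables.
\end{lemma}
\begin{proof}
  A bag can be replaced by a forest in which it embeds. This keeps the
  gluing acyclic and creates no new rows on the old variables. It
  therefore suffices to embed each $R[Y]$ with $y:=|Y|>b$ in a forest
  whose bags have fewer than $y$ variables.

  Any embedding can be \emph{pruned}: repeatedly project away a
  variable that lies outside the image and in only one bag, and delete
  empty bags and one-variable bags contained in other bags. The rows
  on the image do not change. Afterwards the variables of any bag lead
  along disjoint paths to variables of the image. So bags have at most
  $y$ variables. If one has exactly $y$, the forest is a
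  \emph{spider}. It consists of this central bag and $y$ possibly
  empty \emph{legs}, each a path of two-variable bags ending in a
  variable of the image.

  Suppose that the ends of a nonempty leg are independent. Delete the
  leg, project its first variable out of the centre, and make its last
  variable a bag of its own. The rows on the image are unchanged, and
  we are done.

  If a spider has no such leg, Lemma~\ref{lem:glue} bounds the length
  of each leg by the largest height. The identity embedding is a
  spider of this kind. Choose one with the largest total leg length.
  Its centre is not rigid, so it has a pruned embedding whose image
  lies in no bag. Substitute this for the centre. Either all bags now
  have fewer than $y$ variables, or we obtain a spider of larger total
  leg length. That spider has a leg with independent ends. \qed
\end{proof}

\subsection{Locally chordal graphs}

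We need a finite arrangement of copies of the scale that encodes a
hard problem, yet looks like a forest on any $b$ variables. The rows
of that forest must extend to the entire arrangement.

Graphs in this subsection are properly coloured with $b$ colours, and
maps preserve colours. A \textbf{chamber} is a clique of size $b$. A
\textbf{panel} is a clique of size $b-1$, and its \textbf{type} is the
missing colour. A graph is $N$-\textbf{chordal} if it has no induced
cycle of length between $4$ and $N$. A \textbf{stack} is built from a
chamber by repeatedly adding a vertex whose neighbourhood is a panel.
Stacks are the $(b-1)$-trees. They have treewidth $b-1$, adding any
edge raises it, and their panel--chamber incidence graphs are trees.
Every coloured chordal graph is a subgraph of a stack, as one sees by
inserting its vertices in a reversed perfect elimination order.

The first half of the next proof is a dismantling argument of the kind
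used for finite duality~\cite{LLT}.

\begin{lemma}[Folding]\label{lem:fold}
  For every $u$ there is an $N$ with the following property. If
  $\Delta$ is $N$-chordal and $U$ is a set of at most $u$ vertices,
  then some homomorphism from $\Delta$ to a stack with at most $u+b$
  vertices is injective on $U$. It can be found in polynomial time.
\end{lemma}
\begin{proof}
  Each added vertex $\theta$ of a stack has a \emph{parent}
  $\theta^*$, an earlier vertex of the same colour that is adjacent to
  the whole panel at which $\theta$ was attached.

  Let $\psi$ be a partial map from $\Delta$ to a stack $\Theta$ with
  $j$ vertices. We claim that, in polynomial time, we can either
  extend $\psi$ to a homomorphism or find an induced subgraph with at
  most $2^j$ vertices on which it does not extend. If $\Theta$ is a
  chamber, $\psi$ extends. Otherwise let $\theta$ be the last vertex
  and $A:=\psi^{-1}(\theta)$. Each neighbour of $A$ must be sent to
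  the neighbour of $\theta$ with its colour. If this contradicts
  $\psi$, two vertices witness it. If not, adding these values gives a
  partial map $\psi'$ from $\Delta-A$ to $\Theta-\theta$. It extends
  iff $\psi$ does, because vertices outside $A$ that are sent to
  $\theta$ can be sent to $\theta^*$ instead. An obstruction for
  $\psi'$ becomes one for $\psi$ when we add, for each newly assigned
  vertex in it, a neighbour in $A$. The claim follows by induction.

  Apply it to all injective maps from $U$ to stacks with at most $u+b$
  vertices. Their number is bounded in terms of $u$ and $b$. Suppose
  that none extends. Then $U$, together with one obstruction for each
  map, induces a subgraph $\Delta'$ of bounded size. Let $N$ be this
  bound. Then $\Delta'$ is chordal and hence a subgraph of a stack.
  There the parent relation is a tree on each colour class.
  Identifying a vertex with its parent is a homomorphism onto a
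  smaller stack and contracts one tree edge. Repeat this as long as
  some tree edge does not join two vertices of $U$. The final stack
  has at most $u+b$ vertices, and the map is injective on $U$. So one
  of our maps does extend to $\Delta'$, a contradiction. \qed
\end{proof}

Let $\Lambda$ be a group generated by involutions $e_1,\dots,e_b$.
Write $\Lambda[\alpha]$ for the subgroup generated by the $e_i$ with
$i\in\alpha$. A \emph{coset cycle} of length $j\ge2$ is a sequence
$(g_i,\alpha_i)_{i\in\mathbb{Z}_j}$ such that for all $i$
\[
g_{i+1}\in g_i\Lambda[\alpha_i]\quad\text{and}\quad
g_i\Lambda[\alpha_{i-1}\cap\alpha_i]\cap
g_{i+1}\Lambda[\alpha_i\cap\alpha_{i+1}]=\emptyset .
\]

\begin{theorem}[{Otto~\cite{Otto12}, \cite[Section~5]{Otto}}]\label{thm:otto}
  For all $b$ and $N_0$ there is a finite such group without coset
  cycles of length at most $N_0$. It can be chosen to have a
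  homomorphism to $\mathbb{Z}_2^b$ that sends the $e_i$ to the unit
  vectors.
\end{theorem}

The coset graphs of these groups will replace the tori in Holyer's
reduction~\cite{Holyer}. Related pseudomanifolds were constructed by
Januszkiewicz and \'Swi\k{a}tkowski~\cite{JS}.

\begin{lemma}[Encoding]\label{lem:encode}
  Fix $N\ge4$. From an instance of three-dimensional matching one can
  construct in polynomial time an $N$-chordal graph $\Delta$ with a
  set of \textbf{live} panels, equally many of each type, such that
  the following holds. Call a chamber live if all its panels are.
  There is a solution iff some set of live chambers contains every
  live panel exactly once.
\end{lemma}
\begin{proof}
  Take $\Lambda$ from Theorem~\ref{thm:otto}, with $N_0$ large in
  terms of $N$ and $b$. Define $\Delta_0$ by taking as vertices of
  colour $i$ the left cosets of
  $\Lambda[\{1,\dots,b\}\setminus\{i\}]$, and joining cosets that
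  intersect. The absence of coset cycles of length two says that
  $\Lambda[\alpha]\cap\Lambda[\beta]=\Lambda[\alpha\cap\beta]$. Three
  pairwise intersecting cosets of such subgroups have a common
  element. Otherwise, choosing $g_i$ in consecutive intersections
  would give a coset cycle. The same choice shows that $\Delta_0$ is
  $N_0$-chordal. By induction, replacing two cosets by their
  intersection, every clique has a common element. Therefore chambers
  correspond to elements $g\in\Lambda$, and panels of type $i$ to
  pairs $\{g,ge_i\}$. Every panel lies in exactly two chambers, one
  \emph{even} and one \emph{odd} by word length. The chambers are
  connected through panels.

  We note a convexity property. Suppose that a stack
  $\Sigma\subseteq\Delta_0$ and a path meet exactly in the two ends of
  the path, and together have at most $N_0$ vertices. Then the ends
  are adjacent in $\Sigma$. Indeed, all these vertices induce a
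  chordal graph, which has treewidth at most $b-1$ and so cannot have
  $\Sigma$ plus an edge as a minor. In particular, small stacks are
  induced subgraphs.

  The \emph{patch} with centre $g$ is the stack formed by the chambers
  $g,ge_1,\dots,ge_b$. Walk through chambers by crossing panels of
  types $1,\dots,b,1,\dots$ in turn. Since small stacks are induced,
  each of the first $N_0/2$ steps brings a new vertex. These steps
  trace out the $(b-1)$th power of a path. By convexity, short paths
  of $\Delta_0$ give no shortcuts in it. So for large $N_0$ there are
  three patches with even centres and mutual distances greater than
  $N$.

  Take a copy of $\Delta_0$ for each triple and assign its three
  patches to the elements of the triple. Identify all patches of the
  same element, respecting colours and centres. This is $\Delta$.
  Every clique lies in one copy. An induced cycle of length at most
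  $N$ meets at most one patch. If it did not lie in one copy, it would
  leave the patch and return at a different vertex. By convexity these
  two vertices are adjacent, which gives a chord. Thus $\Delta$ is
  $N$-chordal.

  Declare all panels live except those of the centres. There are
  equally many of each type, and the live chambers are those not
  belonging to a patch. The live chambers of one copy are still
  connected. To see this, note that those adjacent to the patch with
  centre $g$ are the $ge_ie_j$ with $i\ne j$. For distinct $i,j,l$,
  the cycle $g\Lambda[\{i,j\}]$ connects $ge_ie_j$ to $ge_je_i$, and
  the cycle $ge_i\Lambda[\{j,l\}]$ connects $ge_ie_j$ to $ge_ie_l$,
  in both cases through chambers outside this patch. These chambers
  touch the patch, so they do not belong to another one.

  A panel outside the patches lies in exactly two chambers, both live.
  So a set of live chambers covers these panels exactly once iff in
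  each copy it takes precisely the even or precisely the odd live
  chambers. A live panel of a patch lies in exactly one live chamber
  of each incident copy, and that chamber is even. These panels are
  therefore covered exactly once iff the copies with the even choice
  form a solution. \qed
\end{proof}

\subsection{Hardness from a rigid set}

\begin{proposition}\label{prop:rigid}
  If the original or the merged table has a rigid set with at least
  three variables, then $\SD(\Sc)$ is NP-hard.
\end{proposition}
\begin{proof}
  Call the rigid sets of the largest size $b$ \emph{bricks}. Embed $R$
  in a forest $\Phi$ as in Lemma~\ref{lem:spread}, and identify $V$
  with its image. Each brick is the set of variables of a bag, so the
  bricks form an acyclic hypergraph. Choose a component of it with the
  largest number $r$ of bricks, and let $C$ be its union. Then
  $|C|=r(b-1)+1$. Choose a brick $L$ of this component that, if
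  $r\ge2$, meets the others in just one variable $c$.

  Deleting the bag $L$ from $\Phi$ leaves a component $\Phi_i$
  containing $i$, for each $i\in L$. Add all remaining components to
  one of them. The sets $V_i$ of variables of $V$ in $\Phi_i$
  partition $V$.

  \smallskip\noindent\emph{The instance.}
  Use $L$ as the set of colours. Take $N\ge4$ from
  Lemma~\ref{lem:fold} for $u=b^2$, and take $\Delta$ from
  Lemma~\ref{lem:encode}, with $d$ live panels of each type. The table
  $Q$ has a variable $(p,y)$ for every live panel $p$, say of type
  $i$, and every $y\in V_i$. It inherits values, heights and
  attributes from $y$. There are two kinds of rows.
  \begin{itemize}
  \item Every row of $R$ gives a \emph{diagonal} row, in which $(p,y)$
    has the value of $y$.
  \item For every set $X$ of at most $b$ variables, fold $\Delta$ by a
    homomorphism $\psi$ to a stack $\Theta$, injectively on the
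    vertices of the panels occurring in $X$. Form a forest $\Phi_X$
    from a copy of $\Phi_i$ for each panel of type $i$ of $\Theta$ and
    a copy of the bag $L$ for each chamber. Every row of $\Phi_X$
    gives a row of $Q$, in which $(p,y)$ has the value of
    $(\psi(p),y)$.
  \end{itemize}
  These are polynomially many rows. On the variables of a live chamber
  each restricts to a row of $R$. So every live chamber gives a copy
  of $\Sc$.

  The set $X$ is mapped injectively into $\Phi_X$, and a pattern on
  $X$ that is forbidden in $Q$ is forbidden in $\Phi_X$. Hence $Q$
  satisfies $(*)$, and $\to$ strictly increases heights in $Q$. In the
  merged case, any two variables of $Q$ are independent. Merged
  variables are of course unmerged again to form $\K(Q)$.

  Suppose that the extent of an attribute $(p,\alpha)$ is contained in
  that of another attribute $(p',\alpha')$. The preceding paragraph
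  excludes $\alpha=\alpha'$. So by the diagonal rows, the extent of
  $\alpha'$ in $\Sc$ strictly contains that of $\alpha$. As $\alpha$
  is irreducible, some object of $\Sc$ has all strictly larger
  attributes but not $\alpha$. Its diagonal row shows that the extent
  of $(p,\alpha)$ is irreducible and differs from all others. The
  instance $(\K(Q),d)$ is tight. By Lemma~\ref{lem:encode}, it is
  positive if there is a solution.

  \smallskip\noindent\emph{Locating the bricks.}
  Conversely, let a partition into $d$ copies be given. By
  Lemma~\ref{lem:tight}\,ii), they partition the two-valued variables.
  In the merged case dependent pairs go to dependent pairs, so the
  copies respect the merging. A copy preserves $\to$ and thus does not
  decrease heights. The sum of all heights in $Q$ is $d$ times that in
  $R$. Hence all $d$ copies preserve heights.

  Let $X$ be the image of a brick $B$ under one of the copies. We
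  obtain an embedding of $R[B]$ in $\Phi_X$. By rigidity its image is
  the set of all variables of a bag. There are two possibilities.
  \begin{itemize}
  \item The bag belongs to a copy of some $\Phi_i$. Then
    $X=\{p\}\times Z$ for a panel $p$ and a set $Z\subseteq V_i$. By
    the diagonal rows, $R[B]$ embeds onto the bag $R[Z]$. Embeddings
    compose, so $Z$ is itself a brick. We call such a set
    $\{p\}\times Z$ a \emph{panel brick}.
  \item The bag belongs to a chamber of $\Theta$. Then
    $X=\{(p_i,i)\mid i\in L\}$. Since $\psi$ is injective on the
    vertices of the $p_i$, there are $b$ such vertices. As $b\ge3$,
    any two of them lie in a common $p_i$. So the $p_i$ are the panels
    of a live chamber of $\Delta$. We call such a set a \emph{chamber
    brick}.
  \end{itemize}

  \smallskip\noindent\emph{Recovering a solution.}
  Consider the hypergraph of all panel bricks and chamber bricks. The
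  $d|C|$ variables $(p,y)$ with $y\in C$ form a union of components,
  the \emph{main part}. The rest consists of $d$ disjoint copies of
  each other component of the brick hypergraph of $R$. Suppose that
  the latter hypergraph has $\mu$ components with $r$ bricks. Their
  $\mu d$ images are disjoint and connected, and each has $r$ bricks
  and $|C|$ variables. At most $(\mu-1)d$ of them fit outside the main
  part. Hence $d$ of them partition the main part.

  If $r=1$, these images are chamber bricks. Let $r\ge2$. For each of
  the $d$ live panels $p$ of type $c$ put
  \[P_p:=\{p\}\times\bigl((C\setminus L)\cup\{c\}\bigr).\]
  This set is attached to the rest of the hypergraph only at $(p,c)$,
  and it is smaller than $C$. So every image that meets it contains
  $(p,c)$, and thus one image contains all of it. Since
  $2|P_p|-|C|=(r-2)(b-1)+1>0$, no image contains two of these sets.
  Each of the $d$ images therefore contains exactly one. Being
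  connected, it also contains a chamber brick through $(p,c)$, which
  accounts for its remaining $b-1$ variables.

  In both cases we have found live chambers that contain every live
  panel exactly once. Lemma~\ref{lem:encode} yields a solution. \qed
\end{proof}

\section{Small Case Study}

The tame case can be illustrated with the six-attribute context of
drive concepts printed in~\cite{GHH}. Abbreviating its objects by
their initials, the irreducible extents $1,\dots,6$ are
\[AMRF,\quad MRF,\quad CRF,\quad CAF,\quad CAMF,\quad CAMR .\]
The only nested pairs are $\{1,2\}$ and $\{4,5\}$, so the dimension
for $\Es$ is four. No two of the extents are disjoint, so for $\Ed$ it
is six. The pairs $\{1,3\}$, $\{2,4\}$ and $\{5,6\}$ are exhaustive,
so for $\Eu$ it is three. For $\Es\times\Eu$ it is two, using both
nested pairs and the exhaustive pair $\{3,6\}$.

Small changes of the scale cross the boundary. The product of any two
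of $\It$, $\Ed$ and $\Eu$ is tame, while the product of all three
gives an NP-complete problem. Allowing missing values amounts to
adding an object without attributes to the scale, so
Theorem~\ref{thm:main} covers incomplete tables as well. This turns
$\mathbb{D}$ into the tame scale $\Ed$. It turns $\It$ into a scale
whose graph $\Gamma$ is connected and has four variables, and the
problem becomes NP-complete.

Finally, let a column take its values in a finite lattice $L$, as for
completed taxonomies or finite pattern structures~\cite{GK}. Measures
of $\K$ into the scale $(L,L,\le)$ correspond to join-preserving maps
from its concept lattice to $L$, cf.~\cite{GW}. The scaling dimension
is then the least $d$ for which the concept lattice embeds in $L^d$
with all joins preserved.

\begin{corollary}[Powers of a Fixed Lattice]
  Let $L$ be a finite lattice. Deciding, given $\K$ and $d$, whether
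  the concept lattice of $\K$ has a join-preserving embedding in $L^d$
  is in P if $L$ is a direct product of chains with at most three
  elements. For every other $L$ it is NP-complete.
\end{corollary}
\begin{proof}
  The reduced form of $(L,L,\le)$ is dually isomorphic to $L$. It
  contains the all-one row and is closed under intersection. Among the
  six small scales only $\mathbb{A}$ and $\Es$ have both properties,
  and they are the chains with two and three elements. For products of
  these, Proposition~\ref{prop:tame} needs only a maximum matching of
  nested irreducible extents. \qed
\end{proof}

\section{Discussion and Future Work}

The use of randomness in Theorem~\ref{thm:main} has a precise reason.
All tame scales give problems in P iff Exact Matching is in P. To our
knowledge this remains open for general graphs, despite recent
preprints on the bipartite case~\cite{Du} and on subexponential
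algorithms~\cite{Goel}. Unless $\mathrm{RP}=\mathrm{NP}$, the tame
scales are exactly those that admit a randomized polynomial algorithm.

Our theorem concerns one scale that is used for all columns. Through
semiproducts it also covers any fixed block of differently scaled
columns that is repeated as a whole. It does not classify families
from which each column may choose its scale freely, nor infinite
scales. These can behave differently, since the ordinal scaling
dimension with unrestricted chains is a width~\cite{GHH} and hence
easy to compute. For arbitrary finite families, a scale may be useful
without having the largest number of attributes. Tight instances do
not detect this.

Approximation for arbitrary scales is a second open direction. Our
reductions separate $d$ from $d+1$, and the wires in
Proposition~\ref{prop:large} may grow with the instance. We do not
know whether every scale that is not tame gives an APX-hard problem.

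\section{Conclusion}

We have determined how the complexity of the scaling dimension depends
on a fixed finite scale. Three lists of small factors describe all
tractable cases, and Exact Matching is the hardest problem among them.
Every other scale gives an NP-complete problem. The proof rests on
rigid sets, on the decomposition of a scale into a forest whose parts
are no larger than its largest rigid set, and on the folding of
locally chordal graphs. Together these control the logical
consequences that arise when copies of an arbitrary scale are glued.

\end{document}
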